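\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bPhi}{\bar\Phi}

\title[The limits of robust testing procedures]{The limits of robust testing procedures\\ for structural equation modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The standard robust tests for moment structures are computed from the residual moments and their estimated covariance matrix. Examples are the Satorra-Bentler test, the eigenvalue p-values of Gr\o nneberg and Foldnes, and the tests of Browne and of Yuan and Bentler. We determine when any test of this kind can succeed. With $d$ degrees of freedom and $n$ observations, one exists that has the nominal asymptotic level and detects all diverging misfit if and only if $d/n\to0$. Otherwise, each such test of asymptotic level exactly $\alpha$ has power at most $2\alpha$ against some normal alternatives with diverging misfit. No continuity or monotonicity of the test is assumed. For critical values that depend stably on the estimated eigenvalues, we find the exact minimax error in the level for every limiting ratio $d/n$. We also show that bootstrap selection may discard the correct p-value with probability tending to one.
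\end{abstract}

\maketitle

\section{Introduction}

The fit statistic of a correctly specified structural equation model (SEM) is usually not asymptotically chi-square. With $d$ degrees of freedom and $n$ observations one has instead
\begin{equation}\label{mixture}
T_n \xrightarrow[n\to\infty]{D} \sum_{j=1}^d\lambda_jZ_j^2,
\end{equation}
where the $Z_j$ are independent standard normal and the weights are unknown. \citet{GF} compare the oracle p-value $p_n$ with its plug-in version $\hat p_n$,
\[
p_n=P\Big(\sum_{j=1}^d\lambda_jZ_j^2>T_n\Big),\qquad
\hat p_n=P\Big(\sum_{j=1}^d\hat\lambda_jZ_j^2>T_n\Big),
\]
the data being held fixed, and prove that $\hat p_n-p_n\to0$ in probability for fixed $d$. In their simulations of model fit, $\hat p_n$ rejects too seldom and the Satorra-Bentler (SB) test too often. They therefore average the $\hat\lambda_j$ over blocks, and let the bootstrap choose among the resulting p-values.

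This work, like the other robust corrections in SEM, looks for the right way to process an estimated covariance matrix of residuals when the model is not small compared with the sample. That situation is the usual one. The simulations just mentioned include $d=35$ and $n=100$, and a one-factor model for 30 items has $d=405$.

We show that no right way exists. Consider an arbitrary measurable function of the residual moments and their estimated covariance matrix. Unless $d/n\to0$, it cannot both have the nominal Type I error rate and detect misfit of the natural order. This is so although tests with both properties can be computed from the raw data. The obstacle is a failure of identification: variation in the length of the individual residual vectors has exactly the same effect on the estimated covariance matrix as variation among the $\lambda_j$, but a different effect on the fit statistic.

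Section \ref{sec:setup} gives the framework and reviews earlier work. The main theorem is in Section \ref{sec:main}. In Section \ref{sec:eigen} we calculate the best accuracy available to eigenvalue p-values, and draw a consequence for tests of asymptotic robustness. Section \ref{sec:select} treats bootstrap selection. We close with a discussion of the scope of the results. Proofs are collected in the appendices.

\section{Fit statistics for large moment structure models}\label{sec:setup}

Let $s=n^{-1}\sum_ib(X_i)$ be a vector of sample moments of IID observations. Let $\Gamma$ be the covariance matrix of $b(X_1)$, and $\hat\Gamma$ its usual estimator with divisor $n$. As our aim is to show what cannot be done, we take the case most favorable to the tests. The structure $\sigma(\theta)=\sigma_0+\Delta\theta$ is linear, and it is fitted by minimizing $(s-\sigma(\theta))'V(s-\sigma(\theta))$ for a fixed positive definite $V$. No error then arises from linearization or from an estimated weight matrix. Write
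\[
U=V-V\Delta(\Delta'V\Delta)^{-1}\Delta'V=LL',
\]
where $L$ has $d$ columns, and define the individual residual vectors
\[
Y_i=L'\{b(X_i)-\sigma_0\}\in\mathbb R^d .
\]
Their mean $\mu$ is zero exactly when the model holds, and $n$ times the minimal discrepancy is
\[
T_n=n|\bar Y|^2 .
\]
Their covariance matrix is $\Omega=L'\Gamma L$, and their sample covariance matrix is $\hat\Omega=L'\hat\Gamma L$. The weights $\lambda_1\ge\dots\ge\lambda_d$ in eq.~\eqref{mixture} are the eigenvalues of $\Omega$, and the $\hat\lambda_j$ are those of $\hat\Omega$. By a \emph{population} we mean a law of $Y$.

Two examples should be kept in mind. In a linear mean structure, $b(X)=X$ and every population can occur. In the \emph{two-block model}, $X=(X^{(1)},X^{(2)})$ has known mean zero, and the hypothesis is that the blocks, of sizes $d_1$ and $d_2$, are uncorrelated. Unweighted least squares gives $Y=X^{(1)}\otimes X^{(2)}$ and $d=d_1d_2$.

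Both $d$ and the population may change with $n$. Put
\[
t=\sum_j\lambda_j,\qquad v=\sum_j\lambda_j^2,\qquad
\rho=\frac{\E|Y-\mu|^4}{t^2},\qquad \delta_n=\frac{n|\mu|^2}{\sqrt{2v}},
\]
and let $\hat t=\sum_j\hat\lambda_j$ and $\hat v=\sum_j\hat\lambda_j^2$. The number $\rho\ge1$ is a multivariate kurtosis. The \emph{misfit} $\delta_n$ is the increase in $\E T_n$ due to misspecification, measured in standard deviations of the limit in eq.~\eqref{mixture}. A sequence of populations is \emph{regular} if, after centering,
\begin{equation}\label{regular}
\E(Y_1'Y_2)^4=o(n^2v^2),\qquad \E(Y'\Omega Y)^2=o(nv^2),\qquad \E|Y|^8=O(t^4).
\end{equation}
By Minkowski's inequality this holds, whatever $d$ is, if the standardized linear combinations of $Y$ have uniformly bounded eighth moments. The sequence is \emph{diffuse} if $\lambda_1^2/v\to0$. We fix a level $0<\alpha<1/2$, write $\bPhi=1-\Phi$ for the normal tail, and define $z_\alpha$ by $\bPhi(z_\alpha)=\alpha$.

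A \emph{summary test} is a sequence of measurable functions $\phi_n(\bar Y,\hat\Omega)\in[0,1]$ giving the probability of rejection. A test is \emph{exact} if $\E\phi_n\to\alpha$ along every regular sequence with $\mu=0$. It is \emph{consistent} if $\E\phi_n\to1$ along every regular sequence with $\delta_n\to\infty$.

Most robust tests in SEM are summary tests. Those of \citet{SB} and \citet{AM} depend only on $T_n$ and $\hat\lambda$. So do the block averages of \citet{GF} and \citet{FG}, and the penalized versions of \citet{FMG} when based on $\hat\Gamma$. The residual-based statistic of \citet{Browne} is $n\bar Y'\hat\Omega^{-1}\bar Y$, a multiple of Hotelling's statistic. Its correction by \citet{YB} is
\begin{equation}\label{YBstat}
H_n=n\bar Y'(\hat\Omega+\bar Y\bar Y')^{-1}\bar Y .
\end{equation}
Shrinkage of $\hat\Omega$, and simulation from a fitted normal law, also lead to summary tests, as long as the tuning uses only $\bar Y$ and $\hat\Omega$.

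It is known that particular summary tests break down when $d$ is of order $n$. \citet{BS} remove from $\hat v$ the bias it has under normality. \citet{CQ} and \citet{HY} give estimators of $v$ that remain valid more widely, and \citet{Hayakawa} corrects this bias in SEM. \citet{WX} obtain a valid randomization test, in the two-sample problem, without conditions on the eigenvalues. The tests of Chen and Qin and of Wang and Xu return to the individual observations. We know of no earlier result showing that this is unavoidable. The nearest in spirit is the work of \citet{Linnik} on similar tests in the Behrens-Fisher problem.

We borrow two ideas. The alternatives in our main proof are a matrix form of the prior with which \citet{KS} showed that Hotelling's test is Bayes. Also, scale mixing is known to alter sample eigenvalues in high dimension \citep{EK,LY}, and \citet{EKP} observed that bootstrap weights act as such a mixing.

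\section{An impossibility theorem for robust tests}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $\liminf d/n>0$, and let $\phi_n$ be an exact summary test. Then there is a sequence of normal populations with $\delta_n\to\infty$ along which
\[
\limsup_{n\to\infty}\E\phi_n\le2\alpha .
\]
If $d/n\to\gamma\in(0,1)$, it is enough that $\E\phi_n\to\alpha$ for the elliptical populations
\begin{equation}\label{inflated}
Y=\sqrt r\,G,\qquad P(r=1)=1-P(r=0)=\pi .
\end{equation}
Here $G$ is centered normal and independent of $r$, the eigenvalues of its covariance matrix stay bounded away from $0$ and $\infty$, and $\pi$ ranges over an arbitrarily short interval $(\pi_0,1)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

So a summary test that holds the $5\%$ level exactly, for populations arbitrarily close to normal, has at most $10\%$ power against some diverging misfit. Under the weaker hypothesis the constant $2\alpha$ cannot be lowered. By Lemma \ref{lem:expand} below, it is attained by rejecting with probability $2\alpha$ whenever $T_n>\hat t$.

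The populations in eq.~\eqref{inflated} occur in the two-block model with $d_1=1$. Take $X^{(1)}$ symmetric on $\{-1,0,1\}$ and $X^{(2)}=G$. For the normal alternatives, take $X^{(1)}=\pm1$ and $X^{(2)}=X^{(1)}\mu+G$.

The proof chooses the population at random, in such a way that $(\bar Y,\hat\Omega)$ asymptotically carries no information beyond the single number $H_n$ in eq.~\eqref{YBstat}. Under the null hypothesis, $(H_n-d)/\sqrt{2d}$ is asymptotically $N(0,1-\gamma/\pi)$, and misfit shifts its mean. The user is thus left to test the mean of a normal law of unknown variance from one observation.

The condition on $d/n$ is sharp, since the plug-in p-value works whenever $d/n\to0$. Results of this type are known \citep{XZW,Pouzo}. We include a proof under our conditions.

\begin{theorem}\label{thm:plug}
Suppose that $d/n\to0$. Along every regular sequence, $\hat p_n-p_n\to0$ in probability. The test that rejects when $\hat p_n\le\alpha$ is exact and consistent.
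\end{theorem}
\begin{proof} See Appendix \ref{app:plug}. \end{proof}

\begin{corollary}\label{cor}
An exact and consistent summary test exists if and only if $d/n\to0$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:plug}. If $\limsup d/n>0$, apply Theorem \ref{thm:main} along a subsequence. Normal populations are regular, and $2\alpha<1$.
\end{proof}

In particular, no modification of $\hat p_n$ within the class of summary tests extends the range of $(d,n)$ in which it is exact and consistent. The restriction to $(\bar Y,\hat\Omega)$ is what causes this. When $d=O(n)$, the test that rejects if
\begin{equation}\label{raw}
T_n>\hat t+z_\alpha\Big\{2\Big(\hat v-n^{-2}\sum_i|Y_i-\bar Y|^4\Big)\Big\}^{1/2}
\end{equation}
is consistent, and has limiting level $\alpha$ along all regular diffuse null sequences. It is a variant of the test of \citet{CQ}, and both properties follow from the calculations in Appendix \ref{app:plug}. For diffuse populations, then, the summary lacks just one number.

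\section{The best accuracy of eigenvalue p-values}\label{sec:eigen}

The failure of identification can be stated as an identity in finite samples.

\begin{theorem}\label{thm:twin}
Let $d<n$ and $Y=\sqrt r\,G$, where $G\sim N(0,I)$ and $r$ is independent of $G$, bounded away from $0$ and $\infty$, with $\E r=1$ and $\E r^2=\kappa$. Thus all $\lambda_j$ equal $1$. There is a random matrix $B$ such that a sample of size $n$ from $N(0,B)$ gives $\hat\Omega$ exactly the same distribution as a sample from $Y$. If the law of $r$ is fixed and $d/n\to\gamma>0$, the eigenvalues of $B$ have mean tending to $1$ and variance tending to $\gamma(\kappa-1)$, in probability.
\end{theorem}
\begin{proof} See Appendix \ref{app:eigen}. \end{proof}

\citet{GF} also propose to test asymptotic robustness (all $\lambda_j=1$) and SB consistency (all $\lambda_j$ equal), using functions of $\hat\lambda$ as test statistics. By Theorem \ref{thm:twin}, every such statistic has the same law in a population where both hypotheses hold as in a mixture of populations where both fail.

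We next quantify the error of the tests used in practice. An \emph{eigenvalue rule} rejects when $T_n>c_n(\hat\lambda)$. Call it \emph{stable} if
\[
\Big\{c_n(l)-\sum_jl_j\Big\}-\Big\{c_n(\tilde l)-\sum_j\tilde l_j\Big\}=o(|l|)
\]
for all sequences of ordered non-negative vectors $l,\tilde l$ with $|l-\tilde l|=o(|l|)$. This excludes rules that use the fine detail of $\hat\lambda$ as a random number generator.

The SB test, $\hat p_n$ and all block averages are stable. Indeed, block averaging is a contraction that preserves the sum. Moreover, the upper $\alpha$ quantile of $\sum_jl_j(Z_j^2-1)$ is uniformly continuous on $|l|\le1$, uniformly in $d$. The reason is that these laws are tight and unimodal \citep{Yamazato}, so their weak limits are unimodal and have unique quantiles.

Let $\mathcal D_\kappa$ be the set of regular diffuse null sequences with $\limsup\rho\le\kappa$. The \emph{worst-case error} of a rule is
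\[
\sup_{\mathcal D_\kappa}\ \limsup_{n\to\infty}\big|P\{T_n>c_n(\hat\lambda)\}-\alpha\big| .
\]
The optimal rules turn out to have the form proposed by \citet{BS},
\begin{equation}\label{rule}
c_n(\hat\lambda)=\hat t+z\sqrt{2(\hat v-\hat t^{\,2}/n)_+}\,.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let $d/n\to\gamma\in(0,\infty)$ and $\kappa>1$, and put $\omega=\{1+\gamma(\kappa-1)\}^{1/2}$.
\begin{enumerate}
\item[(a)] Let $z^*$ solve $\bPhi(z^*)+\bPhi(\omega z^*)=2\alpha$. The smallest worst-case error of a stable rule is $\bPhi(z^*)-\alpha>0$. It is attained by eq.~\eqref{rule} with $z=z^*$.
\item[(b)] There is a sequence in $\mathcal D_\kappa$, with all $\lambda_j=1$, that has the following property. Add a mean such that $\delta_n\to\delta\in[0,\infty)$. Then the SB test has limiting power $\Phi(\delta-z_\alpha)$. Every stable rule whose limiting rejection rates on $\mathcal D_\kappa$ are at most $\alpha$ has limiting power at most $\Phi(\delta-\omega z_\alpha)$. Eq.~\eqref{rule} with $z=z_\alpha$ is such a rule and attains the bound.
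\end{enumerate}
If $d=d_1d_2$ with $d_1,d_2\to\infty$, the lower bound in (a) holds already within the two-block model.
\end{theorem}
\begin{proof} See Appendix \ref{app:eigen}. \end{proof}

The last statement shows that the difficulty appears in covariance models with about $2\sqrt d$ observed variables, far fewer than $n$. Table \ref{tab} evaluates the limits. With $d=n$ and $\kappa=3$, for example, no stable rule at the $5\%$ level can guarantee a rejection rate between $1.1\%$ and $8.9\%$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
$\gamma(\kappa-1)$ & $\bPhi(\omega z^*)$ & $\bPhi(z^*)$ & $\bPhi(\omega z_\alpha)$\\ \hline
0.25 & 0.041 & 0.059 & 0.033\\
1 & 0.022 & 0.078 & 0.010\\
2 & 0.010 & 0.090 & 0.002\\
4 & 0.002 & 0.098 & 0.0001\\ \hline
\end{tabular}
\caption{Limiting Type I error rates for $\alpha=0.05$. The middle columns give the range for the minimax rule. The last column gives the lowest rate for the best rule that never exceeds $\alpha$.}
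\label{tab}
\end{table}

\section{Bootstrap selection among p-value approximations}\label{sec:select}

The bootstrap uses the individual observations, so the preceding theorems do not cover it. We impose the null hypothesis by resampling from $Y_1-\bar Y,\dots,Y_n-\bar Y$. In our framework this centering takes the place of the transformation of \citet{BollenStine}. The bootstrap p-value is the conditional probability that the resampled statistic exceeds $T_n$. The selector of \citet{GF} picks the candidate p-value whose bootstrap distribution is closest to uniform in Kolmogorov distance. Their candidates are the SB p-value, $\hat p_n$, and the split-half p-value, in which the upper and lower halves of $\hat\lambda$ are replaced by their means. We work with the exact bootstrap distribution.

Call a sequence of random vectors $\xi\in\mathbb R^d$ \emph{basic} if $\xi$ is symmetric with identity covariance matrix, its standardized linear combinations have uniformly bounded eighth moments, and $\E(|\xi|^2/d-1)^4\to0$. One example is $N(0,I)$ with $d\to\infty$. Another is the two-block model with standard normal data and $d_1,d_2\to\infty$, where the moment bound follows from Gaussian hypercontractivity.

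\begin{theorem}\label{thm:select}
Let $Y$ be basic and $d/n\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item[(a)] The rejection rate of the SB test tends to $\alpha$. Those of $\hat p_n$ and of the bootstrap p-value tend to $\bPhi(z_\alpha\sqrt{1+\gamma})$.
\item[(b)] If the candidates include the SB p-value and $\hat p_n$, the probability that SB is selected tends to zero. With the three candidates above, the rejection rate of the selected p-value has limit superior less than $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:select}. \end{proof}

In the bootstrap population, the sampling noise in $\hat\lambda$ has become real variation among the eigenvalues, and the selector corrects for it. This agrees in direction with the simulations of \citet{GF}, where SB was selected in $5.4\%$ of the normal samples with $d=35$ and $n=100$. Those simulations use a nonlinear model and maximum likelihood, so other errors contribute there as well.

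\section{Discussion}

Robust tests in SEM have mostly been improved by proposing a new function of $T_n$ and $\hat\Gamma$ and studying it by simulation. Corollary \ref{cor} marks how far functions of the residuals and their covariance matrix can go. If $d/n$ is small, the plug-in p-value is already correct to first order. If it is not, every summary test either misses the nominal level or gives up power. Simulations that keep $\rho$ close to one will not reveal this. We therefore suggest varying $\rho$ separately from marginal skewness and kurtosis.

The results leave the practitioner two options. One is to accept a conservative test, at the cost given by Theorem \ref{thm:minimax}(b). The other is to use the lengths of the individual residual vectors, as in eq.~\eqref{raw}. Theorem \ref{thm:select} shows that resampling does not achieve this automatically.

Some limits of the results should be stated. They are proved for linear structures with a fixed weight matrix. This rules out a general-purpose summary test, but it does not give the error of a particular test in a particular nonlinear model. Theorem \ref{thm:main} also does not exclude tests that exploit the algebraic form of a given covariance model, or parts of $\hat\Gamma$ other than $L'\hat\Gamma L$. For covariance models with of order $\sqrt n$ observed variables, our lower bound covers stable eigenvalue rules only. Whether it extends there to all measurable functions of $(T_n,\hat\lambda)$ remains open.

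\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put
\[
S=\sum_iY_iY_i',\qquad u=S^{-1/2}\sum_iY_i,\qquad \zeta=\frac{|u|^2-d}{\sqrt{2d}}.
\]
When $S$ is invertible, $(\bar Y,\hat\Omega)$ is a function of $(S,u)$, and $|u|^2=H_n$.

Call a random positive semidefinite matrix \emph{invariant} if its law is unchanged by orthogonal conjugation. For invariant $A$ and $B$, let $A\circ B$ denote a matrix distributed as $A^{1/2}BA^{1/2}$ with $A$ and $B$ independent. It is again invariant. The first lemma collects classical facts.

\begin{lemma}\label{lem:classical}
\begin{enumerate}
\item[(a)] The operation $\circ$ is commutative and associative in distribution.
\item[(b)] Let $\mathbf G$ be an $N\times d$ standard normal matrix with $N\ge d$, and $D$ an independent positive semidefinite $N\times N$ matrix. Then $\mathbf G'D\mathbf G\sim W_N\circ(O'DO)$, where $W_N$ is standard Wishart with $N$ degrees of freedom, and $O$ is uniform among $N\times d$ matrices with orthonormal columns, independently of $D$.
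\item[(c)] For $m>d$ observations from a non-singular $N(0,\Omega)$, the vector $u$ is spherical and independent of $S$, and $|u|^2/m\sim\mathrm{Beta}(d/2,(m-d)/2)$. If $d\to\infty$ and $d/m\to\beta\in(0,1)$, the density of $\zeta$ converges pointwise, and hence in $L^1$, to that of $N(0,1-\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $R_A=A^{1/2}Q$, with $Q$ an independent Haar orthogonal matrix. The law of $R_A$ is unchanged by left and right orthogonal multiplication. By the singular value decomposition, any $R$ with this property satisfies $R\sim R'$, and its law is determined by that of $RR'$. The property is preserved by independent products, and $A\circ B\sim(R_AR_B)(R_AR_B)'$. Associativity follows. Commutativity follows from $R_AR_B\sim R_B'R_A'\sim R_BR_A$.

(b) In the polar decomposition $\mathbf G=OW_N^{1/2}$ the factors are independent and $O$ is uniform.

(c) The $m\times d$ data matrix $\mathbf Y$ is left orthogonally invariant, so $\mathbf YS^{-1/2}$ is uniform and independent of $S$. Hence $u$ is independent of $S$, and is distributed as the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. The limit follows from Stirling's formula and Scheff\'e's lemma.
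\end{proof}

We also use the following bound \citep[Theorem II.13]{DS}. For $m\le N$, all singular values of an $N\times m$ standard normal matrix lie in
\begin{equation}\label{singular}
[\sqrt N-\sqrt m-x,\ \sqrt N+\sqrt m+x]
\end{equation}
with probability at least $1-2e^{-x^2/2}$.

The next lemma gives alternatives that affect nothing but $\zeta$.

\begin{lemma}\label{lem:alt}
Let $d/n\to\gamma\in(0,1)$. There are a constant $c>0$ and an invariant matrix $B_0$ such that, for each $\vartheta>0$, some random pair $(\mu_0,\Omega_0)$ has the following properties.
\begin{enumerate}
\item[(a)] With probability tending to one, $B_0$ and $\Omega_0$ lie between $cI$ and $I$, and $n|\mu_0|^2\ge c\vartheta\sqrt n$.
\item[(b)] Draw $(\mu_0,\Omega_0)$, and then $n$ observations from $N(\mu_0,\Omega_0)$. Unconditionally, $S\sim B_0\circ W_n$, the vector $u$ is spherical and independent of $S$, and $\zeta$ converges in total variation to $N(\vartheta(1-\gamma),1-\gamma)$.
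\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\lfloor\min(d,n-d)/2\rfloor$ and $\eta=W_{n-k}^{-1/2}\mathbf G_0$, where $\mathbf G_0$ is an independent $d\times k$ standard normal matrix. Integrating out the Wishart matrix shows that the law $\Pi_0$ of $\eta$ has density proportional to $\det(I+\eta\eta')^{-n/2}$. Put
\[
\tau=\frac{2\vartheta}{\sqrt{2d}},\qquad \Omega_0=(I+\eta\eta')^{-1},\qquad \mu_0=\sqrt\tau\,\Omega_0\eta_1,
\]
where $\eta_1,\dots,\eta_k$ are the columns of $\eta$. Let $B_0$ have the law of $\Omega_0$ under $\Pi_0$. For the pair $(\mu_0,\Omega_0)$, draw $\eta$ instead from
\[
d\Pi_\vartheta\propto\exp\big(\tfrac n2\mu_0'\Omega_0^{-1}\mu_0\big)\,d\Pi_0 .
\]

Since $\eta'\Omega_0\eta\le I$, the exponent lies in $[0,n\tau/2]$. Thus $d\Pi_\vartheta/d\Pi_0\le e^{O(\sqrt n)}$. By eq.~\eqref{singular}, the $k$ singular values of $\eta$ lie in a compact subinterval of $(0,\infty)$ that depends only on $\gamma$, except on an event of $\Pi_0$-probability $O(e^{-c'n})$. That event is therefore negligible under $\Pi_\vartheta$ too. A singular value $x$ of $\eta$ gives the singular value $x/(1+x^2)$ of $\Omega_0\eta$. As $n\tau$ is of order $\vartheta\sqrt n$, part (a) follows.

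Multiply the normal likelihood by the density of $\Pi_\vartheta$. The determinants cancel, and so do the terms $\mu_0'\Omega_0^{-1}\mu_0$. The unconditional density of the data is therefore proportional to
\begin{multline*}
e^{-\tr S/2}\int\exp\Big(-\frac12\sum_{j=1}^k\eta_j'S\eta_j+\sqrt\tau\,\eta_1'\sum_iY_i\Big)d\eta\\
\propto\ e^{-\tr S/2}(\det S)^{-k/2}e^{\tau|u|^2/2}.
\end{multline*}
Its ratio to the density for $\vartheta=0$ is $e^{\vartheta\zeta}/\E_0e^{\vartheta\zeta}$, where $\E_0$ refers to $\vartheta=0$. For $\vartheta=0$, part (b) holds by Lemma \ref{lem:classical}(c). Reweighting by a function of $|u|$ preserves the independence, the sphericity and the law of $S$.

Finally, a $\chi^2_d$ variable is the product of independent $\chi_n^2$ and $\mathrm{Beta}(d/2,(n-d)/2)$ variables. Jensen's inequality therefore gives
\[
\E_0e^{2\vartheta\zeta}\le\E\exp\{2\vartheta(\chi_d^2-d)/\sqrt{2d}\}=O(1).
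\]
So $\E_0e^{\vartheta\zeta}$ converges to its value under $N(0,1-\gamma)$. The reweighted density of $\zeta$ then converges pointwise to that of $N(\vartheta(1-\gamma),1-\gamma)$, and Scheff\'e's lemma applies.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $a_1,a_2,\dots$ be distinct positive numbers with a finite positive limit, let $\nu$ be a non-degenerate normal law, and let $\varepsilon>0$. There is a $J$ such that every measurable $g:\mathbb R\to[0,1]$ with $\int g\,dN(0,a_j)=\alpha$ for all $j\le J$ satisfies $\int g\,d\nu\le2\alpha+\varepsilon$.
\end{lemma}
\begin{proof}
Otherwise, weak-$*$ compactness in $L^\infty$ gives a $g$ with values in $[0,1]$ that satisfies all the constraints and has $\int g\,d\nu\ge2\alpha+\varepsilon$. The function $x\mapsto\int\{g(z)-\alpha\}e^{-xz^2}dz$ is analytic for $\operatorname{Re}x>0$. It vanishes at the points $1/(2a_j)$, and hence everywhere. By uniqueness of Laplace transforms, $g(z)+g(-z)=2\alpha$ almost everywhere. Then $g\le2\alpha$ almost everywhere, a contradiction.
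\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $d/n\to\gamma\in(0,1)$, and assume only the hypothesis concerning eq.~\eqref{inflated}. We show that, for every $C>0$,
\begin{equation}\label{core}
\limsup_{n\to\infty}\ \inf\big\{\E_{N(\mu,\Omega)}\phi_n:\ 0<\Omega\le I,\ n|\mu|^2\ge C\sqrt n\big\}\le2\alpha .
\end{equation}
These populations have $v\le n$, so $\delta_n\ge C/\sqrt2$. Letting $C$ grow slowly with $n$ then gives the conclusion.

Choose $\max(\gamma,\pi_0)<\pi_1<\pi_2<\dots<1$ with $\prod_j\pi_j>1/2$, and put $a_j=1-\gamma/\pi_j$. Let $\vartheta=2C/c$, with $c$ from Lemma \ref{lem:alt}, and let $\nu=N(\vartheta(1-\gamma),1-\gamma)$. Fix $\varepsilon>0$ and take $J$ from Lemma \ref{lem:complete}.

For $1\le j\le J$, let $D_j$ be an $n\times n$ diagonal matrix with independent Bernoulli$(\pi_j)$ entries, and let $B_j=O'D_jO$ as in Lemma \ref{lem:classical}(b). Then $B_j\le I$. Since $B_j=W_n^{-1/2}\mathbf G'D_j\mathbf GW_n^{-1/2}$ and $\pi_j>\gamma$, eq.~\eqref{singular} bounds its eigenvalues away from zero with probability tending to one. Let $\Lambda_n$ be the law of
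\[
W_n\circ B_0\circ B_1\circ\dots\circ B_J .
\]
Define $g_n(z)$ as the expectation of $\phi_n$ when $S\sim\Lambda_n$ and $u$ is independent of $S$ and uniform on the sphere $|u|^2=d+z\sqrt{2d}$. Put $g_n(z)=0$ if $d+z\sqrt{2d}\notin(0,n)$.

\emph{The null populations.} Fix $1\le j\le J$. Draw $A_j$ as the $\circ$-product of $B_0,\dots,B_J$ with $B_j$ left out. Then sample from eq.~\eqref{inflated} with $\pi=\pi_j$ and $G\sim N(0,A_j)$. With probability tending to one, the eigenvalues of $A_j$ lie in a fixed compact subset of $(0,\infty)$. The hypothesis holds along every sequence of such matrices, and hence uniformly over them. So the unconditional rejection probability tends to $\alpha$.

The zero observations supply the missing factor. By Lemma \ref{lem:classical}(a,b),
\[
S\sim A_j\circ(W_n\circ B_j)\sim\Lambda_n ,
\]
whatever $j$ is. Let $m$ be the number of non-zero observations, so that $m/n\to\pi_j$ in probability. Given $A_j$ and $m>d$, Lemma \ref{lem:classical}(c) shows that $S$, the direction of $u$, and $\zeta$ are independent. The direction is uniform, and the law of $\zeta$ depends only on $m$. Its total variation distance from $N(0,a_j)$ tends to zero in probability. Consequently
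\begin{equation}\label{constraints}
\int g_n\,dN(0,a_j)\to\alpha,\qquad j=1,\dots,J.
\end{equation}

\emph{The alternatives.} Draw a sample as in Lemma \ref{lem:alt}, with statistics $(S_0,u_0)$. Multiply every observation by $B^{1/2}$, where $B\sim B_1\circ\dots\circ B_J$ is independent of everything else. The result is a sample from $N(\mu,\Omega)$, with $\mu=B^{1/2}\mu_0$ and $\Omega=B^{1/2}\Omega_0B^{1/2}\le I$. We have
\[
S=B^{1/2}S_0B^{1/2}\sim\Lambda_n,\qquad u=\big(S^{-1/2}B^{1/2}S_0^{1/2}\big)u_0,
\]
the second identity holding when $B$ is invertible, which has probability tending to one. The matrix in parentheses is orthogonal and independent of the spherical vector $u_0$. Hence, given $(B,S_0)$, the vector $u$ has the law of $u_0$. The unconditional rejection probability is therefore $\int g_n\,d\nu+o(1)$. Every weak-$*$ limit point of $(g_n)$ satisfies the constraints of Lemma \ref{lem:complete}, by eq.~\eqref{constraints}. So this probability has limit superior at most $2\alpha+\varepsilon$.

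It remains to check the size of $\mu$. For a unit vector $x$, the vector $Ox$ is uniform on the unit sphere of $\mathbb R^n$. So the law of $x'B_jx$ does not depend on $x$, and $x'B_jx\to\pi_j$ in probability. Applying this to one factor at a time gives
\[
|\mu|^2/|\mu_0|^2\to\pi_1\cdots\pi_J>1/2
\]
in probability. Thus $(\mu,\Omega)$ lies in the set in eq.~\eqref{core} with probability tending to one. An infimum is at most an average, and $\varepsilon$ was arbitrary. This proves eq.~\eqref{core}.

\emph{General $d$.} Choose $0<\gamma<\min(1,\liminf d/n)$ and put $d_0=\lfloor\gamma n\rfloor$. To a population in $\mathbb R^{d_0}$, append $d-d_0$ independent centered normal coordinates of variance $\min(1,\sqrt{n/d})$. Let $\mathbf Y$ and $\mathb f V$ denote the original and the appended data matrices, and $\mathbf 1$ the vector of $n$ ones. By left orthogonal invariance of $\mathbf V$, the conditional law of $(\mathbf V'\mathbf 1,\mathbf V'\mathbf Y,\mathbf V'\mathbf V)$ given $\mathbf Y$ depends only on $\mathbf Y'\mathbf 1$ and $\mathbf Y'\mathbf Y$. So $\E(\phi_n\mid\mathbf Y)$ is a summary test in dimension $d_0$.

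The populations in eq.~\eqref{inflated} remain regular after the extension, because their standardized linear combinations have bounded eighth moments. The induced test therefore satisfies eq.~\eqref{core}. The extended alternatives are normal with $v\le2n$, so $\delta_n\ge C/2$. Again let $C$ grow slowly.
\end{proof}

\section{Proof of Theorem \ref{thm:plug}}\label{app:plug}

Write $Q_\lambda=\sum_j\lambda_j(Z_j^2-1)$ and $\tilde\Omega=S/n$. By \citet{CW}, there is a universal constant $C$ such that
\begin{equation}\label{anti}
\sup_xP(|Q_\lambda-x|\le\varepsilon\sqrt v)\le C\sqrt\varepsilon .
\end{equation}
For diffuse $\lambda$, $Q_\lambda/\sqrt{2v}$ is asymptotically standard normal by Lyapunov's theorem. We often use the Hoffman-Wielandt inequality: the distance between the ordered eigenvalues of two symmetric matrices is at most their Frobenius distance.

\begin{lemma}\label{lem:expand}
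Let $d=O(n)$. Along a regular null sequence,
\begin{enumerate}
\item[(a)] $\sup_x|P(T_n-\hat t\le x)-P(Q_\lambda\le x)|\to0$;
\item[(b)] $\hat t-t$ and $|\hat\lambda-\lambda|$ are $O_P(t/\sqrt n)$, and $\hat v=v+\rho t^2/n+o_P(v)$.
\end{enumerate}
The same holds with $\tilde\Omega$ in place of $\hat\Omega$. If a mean $\mu$ is added, $\hat\Omega$ is unchanged and $T_n/\sqrt{2v}$ increases by
\begin{equation}\label{shift}
\delta_n+O_P\big\{(\delta_n\lambda_1/\sqrt v)^{1/2}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $t^2\le dv=O(nv)$ and $\rho=O(1)$. The matrix $\tilde\Omega-\hat\Omega=\bar Y\bar Y'$ has trace and Frobenius norm $O_P(t/n)=o_P(\sqrt v)$. We may therefore work with $\tilde\Omega$.

(a) We have $T_n-\tr\tilde\Omega=n^{-1}\sum_{i\ne j}Y_i'Y_j$. Following Lindeberg, replace the $Y_i$ one at a time by independent $G_i\sim N(0,\Omega)$. At step $i$, the statistic depends on the vector $y\in\{Y_i,G_i\}$ only through the term $2y'R/n$, where $R$ is the sum of the other $n-1$ vectors $y_j$. The first two conditional moments of this term are the same for both choices of $y$. Moreover $\E(y'R)^2\le nv$, and
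\[
\E(y'R)^4\le\sum_{j\ne i}\E(y'y_j)^4+3n^2\E(y'\Omega y)^2=o(n^3v^2).
\]
Here we used eq.~\eqref{regular}, together with $\E(y'G_j)^4=3\E(y'\Omega y)^2$ and $\E(G_i'\Omega G_i)^2\le3v^2$. By Cauchy-Schwarz, $\E|y'R/(n\sqrt v)|^3=o(1/n)$ uniformly in $i$.

By Taylor's formula, the $n$ replacements therefore change the expectation of any function of the normalized statistic with bounded third derivative by $o(1)$. For normal vectors the statistic equals $n|\bar G|^2-t+O_P(\sqrt{v/n})$, and $n|\bar G|^2-t\sim Q_\lambda$. Smoothing the indicator function and using eq.~\eqref{anti} gives (a).

(b) Both $\operatorname{Var}(\tr\tilde\Omega)$ and $\E\|\tilde\Omega-\Omega\|_F^2$ are at most $\rho t^2/n$. Further,
\[
\tr\tilde\Omega^2=n^{-2}\sum_{i\ne j}(Y_i'Y_j)^2+n^{-2}\sum_i|Y_i|^4 .
\]
The first term has mean $(1-1/n)v$. Its variance is at most
\[
4\E(Y'\Omega Y)^2/n+2\E(Y_1'Y_2)^4/n^2=o(v^2).
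\]
The second has mean $\rho t^2/n$ and variance $O(t^4/n^3)=o(v^2)$.

Finally, adding $\mu$ increases $T_n$ by $n|\mu|^2+2n\mu'\bar Y$. The last term is centered, with variance at most $4n|\mu|^2\lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plug}]
Now $t/\sqrt n=o(\sqrt v)$. Given the data, $\sum_j(\hat\lambda_j-\lambda_j)Z_j^2$ has second moment $(\hat t-t)^2+2|\hat\lambda-\lambda|^2=o_P(v)$. With eq.~\eqref{anti}, this gives $\hat p_n-p_n\to0$. Under the null hypothesis, Lemma \ref{lem:expand}(a) holds with $t$ in place of $\hat t$, so $p_n$ is asymptotically uniform.

By Chebyshev's inequality, the critical value is at most $\hat t+\sqrt{2\hat v/\alpha}=\hat t+O_P(\sqrt v)$. If $\delta_n\to\infty$, eq.~\eqref{shift} shows that $(T_n-\hat t)/\sqrt v\to\infty$ in probability.
\end{proof}

\section{Proofs of Theorems \ref{thm:twin} and \ref{thm:minimax}}\label{app:eigen}

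\begin{proof}[Proof of Theorem \ref{thm:twin}]
Let $D=\operatorname{diag}(r_1,\dots,r_n)$ and $K=I-\mathbf 1\mathbf 1'/n$. Then $n\hat\Omega=\mathbf G'D^{1/2}KD^{1/2}\mathbf G$. Let $D_*$ be the diagonal matrix of the $n-1$ non-zero eigenvalues of $D^{1/2}KD^{1/2}$. Rotate the rows of $\mathbf G$ and apply Lemma \ref{lem:classical}(a,b) with $N=n-1$. With $B=O'D_*O$, this gives
\[
n\hat\Omega\sim W_{n-1}\circ B\sim B\circ W_{n-1}.
\]
The right side is the law of $n\hat\Omega$ for a sample from $N(0,B)$.

For the scale mixture, Lemma \ref{lem:expand}(b) gives $\hat t/d\to1$ and $\hat v/d\to1+\gamma\kappa$. The same limits then hold when sampling from $N(0,B)$. The lemma applies along every sequence of normal populations, and so uniformly over them, with $\rho t^2=t^2+2v$. Therefore $\tr B/d\to1$ and $\tr B^2/d\to1+\gamma\kappa-\gamma$ in probability.
\end{proof}

For Theorem \ref{thm:minimax} we need a pair of populations that is available for every $\gamma$, and within the two-block model. Expanding the cube shows that, for any centered population,
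\begin{equation}\label{cube}
\E\tr\hat\Omega^3\le\E\tr\tilde\Omega^3\le\tr\Omega^3+\frac3n\E(|Y|^2\,Y'\Omega Y)+\frac1{n^2}\E|Y|^6 .
\end{equation}
In the next two lemmas, $\xi$ is basic and $d/n\to\gamma\in(0,\infty)$.

\begin{lemma}\label{lem:conc}
Let $Y=\sqrt r\,\xi$, where $r\ge0$ is independent of $\xi$ and has a fixed law with mean one and all moments finite. Every subsequence has a further subsequence along which the empirical distribution of the $\hat\lambda_j$ converges in probability, in the quadratic Wasserstein distance, to a non-random law. In particular, $|\hat\lambda-l_n|=o_P(\sqrt d)$ for non-random ordered vectors $l_n$ with $|l_n|\asymp\sqrt d$.
\end{lemma}
\begin{proof}
We may use $\tilde\Omega$. Let $f$ be smooth with compact support. By interlacing, changing one observation changes $\tr f(\tilde\Omega)$ by at most twice the total variation of $f$. By the Efron-Stein inequality, $d^{-1}\tr f(\tilde\Omega)$ has variance $O(n/d^2)\to0$.

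By eq.~\eqref{cube}, $\E\tr\tilde\Omega^3=O(d)$. So the expected empirical distributions are tight, with uniformly integrable second moments. Take a subsequence along which they converge. The limit has mean one, and $l_n$ may be taken as its quantile function averaged over $d$ equal intervals.
\end{proof}

\begin{lemma}\label{lem:emp}
Let $\xi_1,\dots,\xi_M$ be independent copies of $\xi$, with $d/M\to\beta\in(0,\infty)$. Let $P^*$ be uniform either on the points $\pm\xi_a$ or on the points $\xi_a-\bar\xi$. Every subsequence has a further subsequence along which, almost surely, the populations $P^*$ are regular and diffuse, and
\[
t^*/d\to1,\qquad v^*/d\to1+\beta,\qquad\rho^*\to1 .
\]
Along it, the largest eigenvalue estimated from $n$ draws from $P^*$ is $o(\sqrt d)$ in $P^*$-probability.
\end{lemma}
\begin{proof}
It suffices to obtain each of the required limits in probability. Those for $t^*$ and $v^*$ come from Lemma \ref{lem:expand}(b) with sample size $M$. Since $\E(|\xi|^2/d-1)^4\to0$ and $|\bar\xi|=O_P(1)$, we have $\rho^*\to1$ and $\E^*|Y|^8/d^4\to1$.

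The $L^4$ norm of $\xi_a'\xi_b$ is $O(\sqrt d)$ for $a\ne b$, and $O(d)$ for $a=b$. By Minkowski's inequality the same holds after centering, and
\[
\E^*(Y_1'Y_2)^4=O_P(d^2+d^4/M)=O_P(d^3),\qquad \E^*(Y'\Omega^*Y)^2=O_P(d^2).
\]
This gives eq.~\eqref{regular}. Eq.~\eqref{cube}, applied to $\xi$, gives $\tr\Omega^{*3}=O_P(d)$. Applied again to $P^*$, it gives the same bound for the conditional expectation of $\tr\hat\Omega^{*3}$. Both largest eigenvalues are therefore $O_P(d^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{The rule in eq.~\eqref{rule}.} If $|l-\tilde l|=o(|l|)$, the expression under the root changes by $o(|l|^2)$, because $d=O(n)$. So the rule is stable. On $\mathcal D_\kappa$, Lemma \ref{lem:expand} shows that $(T_n-\hat t)/\sqrt{2v}$ is asymptotically standard normal, and that
\[
\frac{\hat v-\hat t^{\,2}/n}{v}=1+\frac{(\rho-1)t^2}{nv}+o_P(1).
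\]
Since $t^2\le dv$, the non-random part on the right has its limit points in $[1,\omega^2]$. For $z>0$, all limiting rejection rates therefore lie in $[\bPhi(\omega z),\bPhi(z)]$.

\emph{Two populations.} Let $\xi\sim N(0,I)$ and $h=\kappa-1$. Population I is $Y=\sqrt r\,\xi$, where
\[
P(r=j)=e^{-h}h^{j-1}/j!,\qquad j\ge1,
\]
and the remaining mass is at zero. Then $\E r=1$ and $\E r^2=\kappa$. This sequence is in $\mathcal D_\kappa$, with $\Omega=I$, $v=d$ and $\rho\to\kappa$.

Population II is uniform on $\pm\xi_1,\dots,\pm\xi_M$, where $M=\lfloor n/h\rfloor$. By Lemma \ref{lem:emp}, it has $v/d\to\omega^2$ and $\rho\to1$.

We show that the two give nearly the same $\hat\lambda$. In a sample from population II, let $N_a$ count the draws of $\pm\xi_a$. Arrange the $N_a$ in decreasing order, and likewise the $r_i$ of a sample from population I. Pad both lists with zeros. Unconditionally, the two matrices $\tilde\Omega$ can be realized as
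\[
n^{-1}\sum_ar_a\xi_a\xi_a'\qquad\text{and}\qquad n^{-1}\sum_aN_a\xi_a\xi_a',
\]
with common vectors $\xi_a$ independent of the coefficients.

Before sorting, any two of the multinomial counts are asymptotically independent Poisson$(h)$ variables, with convergence of all moments. So, for each $j\ge1$, the number of counts equal to $j$, divided by $n$, tends in probability to $P(r=j)$. Also $n^{-1}\sum_aN_a^2\to\kappa$. The same limits hold for the $r_a$. Hence the differences $e_a=r_a-N_a$ of the sorted lists satisfy $\sum_ae_a^2=o_P(n)$, and at most $n$ of them are non-zero. Given the coefficients,
\[
\E\Big\|n^{-1}\sum_ae_a\xi_a\xi_a'\Big\|_F^2\le\frac{d(\sum_ae_a)^2+\E|\xi|^4\sum_ae_a^2}{n^2}=o_P(d).
\]
Thus the two vectors $\hat\lambda$ are within $o_P(\sqrt d)$ of each other.

Start from any subsequence. By Lemmas \ref{lem:conc} and \ref{lem:emp}, we can pass to a further subsequence, and fix a realization of population II, such that two things hold. Population II has the properties in Lemma \ref{lem:emp}, and $|\hat\lambda-l_n|=o_P(\sqrt d)$ under both populations for the same non-random $l_n$. For the remaining $n$, define population II to be standard normal. It is then in $\mathcal D_\kappa$.

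\emph{The lower bounds.} Take a stable rule. Pass to a subsequence on which
\[
\Big\{c_n(l_n)-\sum_jl_{n,j}\Big\}\Big/\sqrt{2d}\to\omega z,\qquad z\in[-\infty,\infty].
\]
By stability, $\{c_n(\hat\lambda)-\hat t\}/\sqrt{2d}$ has this limit in probability under both populations. By Lemma \ref{lem:expand}(a), the rejection rates tend to $\bPhi(\omega z)$ under I and to $\bPhi(z)$ under II. If $z\le z^*$, the second exceeds $\alpha$ by at least $\bPhi(z^*)-\alpha$. If $z\ge z^*$, the first falls short of $\alpha$ by at least the same amount. This amount is positive since $z^*>0$ and $\omega>1$. Part (a) follows.

For (b), population II forces $z\ge z_\alpha$. Add a mean to population I. By eq.~\eqref{shift}, the power tends to $\Phi(\delta-\omega z)\le\Phi(\delta-\omega z_\alpha)$. The initial subsequence was arbitrary, so the bound holds for the limit superior. Under population I, the SB critical value is $\hat t+z_\alpha\sqrt{2d}+o_P(\sqrt d)$. That of eq.~\eqref{rule} with $z=z_\alpha$ is $\hat t+\omega z_\alpha\sqrt{2d}+o_P(\sqrt d)$. This gives the stated powers.

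The argument used only that $\xi$ is basic. In the two-block model take $\xi=G^{(1)}\otimes G^{(2)}$, with independent standard normal blocks. Population I arises from $X=r^{1/4}(G^{(1)},G^{(2)})$. Population II arises from the uniform law on the $4M$ points $(\pm G_a^{(1)},\pm G_a^{(2)})$.
\end{proof}

\section{Proof of Theorem \ref{thm:select}}\label{app:select}

\begin{proof}[Proof of Theorem \ref{thm:select}]
It suffices to argue along subsequences on which Lemma \ref{lem:conc} (with $r=1$) and Lemma \ref{lem:emp} (with $M=n$) apply. Stars refer to the bootstrap.

By Lemma \ref{lem:expand}, $(T_n-\hat t)/\sqrt{2d}$ is asymptotically standard normal, $\hat t/d\to1$ and $\hat v/d\to1+\gamma$. By eq.~\eqref{cube}, $\hat\lambda_1=o_P(\sqrt d)$. The critical value of each of the three candidates therefore has the form
\[
\hat t+z_\alpha\sqrt{2dw}+o_P(\sqrt d),
\]
with $w=1$ for SB and $w=1+\gamma$ for $\hat p_n$. The limiting eigenvalue distribution has mean $1$ and variance $\gamma>0$. Its upper and lower halves thus have different means, so $w>1$ for the split-half p-value as well.

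The bootstrap population has $t^*=\hat t$, $v^*/d\to1+\gamma$ and $\rho^*\to1$. Applying Lemma \ref{lem:expand} to it gives, conditionally,
\[
\frac{T_n^*-\hat t^{\,*}}{\sqrt{2d}}\xrightarrow{D}N(0,1+\gamma),\qquad
\frac{\hat t^{\,*}}{d}\to1,\qquad \frac{\hat v^*}{d}\to1+2\gamma .
\]
The conditional variance of $\tr\tilde\Omega^*$ is $(\rho^*-1)\hat t^{\,2}/n=o(d)$, so $\hat t^{\,*}-\hat t=o_P(\sqrt d)$. The bootstrap critical value therefore has the form above with $w=1+\gamma$. This proves (a).

Let $Z$ be standard normal. The Kolmogorov distance of $\bPhi(xZ)$ from the uniform law is
\[
K(x)=\sup_y|\Phi(y/x)-\Phi(y)| .
\]
It satisfies $K(x)=K(1/x)$ and is strictly increasing for $x\ge1$. By the limits just found and the last part of Lemma \ref{lem:emp}, the resampled p-values converge in law to $\bPhi(xZ)$. Here $x^2=1+\gamma$ for SB, and $x^2=(1+\gamma)/(1+2\gamma)$ for $\hat p_n$. The limiting laws are continuous, so the Kolmogorov distances converge too. Since
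\[
1<\frac{1+2\gamma}{1+\gamma}<1+\gamma,
\]
the selector prefers $\hat p_n$ to SB with probability tending to one. With the three stated candidates, it then uses one of two critical values that both have $w>1$. This proves (b).
\end{proof}

\end{document}
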